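# Convergence of Weakly Coupled Beacon-referenced Pursuit in Three Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Galloway and Dey introduced a three-dimensional steering law that divides an agent's attention between a neighbor and a fixed beacon, and showed that it admits circling equilibria for two agents. We prove that the law assembles formations of any number of agents when attention to the beacon dominates. For any $n\ge3$ distinct points on a circle centered at the beacon, we give parameters, with one link of the pursuit cycle much weaker than the others, under which the agents agree on a plane and converge to that formation without collision. This holds outside a set of initial states whose probability, under any given absolutely continuous distribution, can be made arbitrarily small. In the same sense, two identical agents attracted to the beacon reach the antipodal equilibrium, and their orbital planes align at the rate $t^{-1/2}$. If the line-of-sight rate term of the law is small, two slightly mismatched agents can instead hold their orbits near any prescribed inclination up to $45^\circ$.

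## I. Introduction

Cyclic pursuit produces collective motion from very little information, since each agent observes only one other. Its circling solutions have been studied in the plane [1], [2] and, for the constant bearing (CB) strategy, in space [3]. To fix the center and radius of the circle, Galloway and Dey added a term referenced to a beacon. In the plane they characterized the circling equilibria of $n$ agents and found necessary conditions for local stability [4]. In three dimensions they established circling equilibria for two agents [5], and later derived existence conditions for a bearing-only variant with one or two agents [6]. The paper [5] leaves stability and the case $n>2$ open, and reports slow convergence in simulation.

For station keeping, the main question is whether agents released far from a formation will reach it. In space they must agree on a plane and a direction of travel, although the law contains no reference axis. Convergence is known for other three-dimensional laws, which were designed around Lyapunov functions, consensus algorithms or estimators [7]–[9]. We know of no published convergence theorem for the law of [5].

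We prove three results for weak coupling between the agents.

1. For $n\ge3$, every circular formation centered at the beacon can be made to attract all initial states outside a set of arbitrarily small probability (Theorem 4.1). All agents but one use the same neighbor gain. The remaining neighbor gain and the line-of-sight rate term are much smaller.
2. For two identical agents attracted to the beacon, the antipodal equilibrium of [5] has the same property. The angle between the orbital planes decays like $t^{-1/2}$, which accounts for the slow convergence in this regime (Theorem 5.1).
3. When the line-of-sight rate term is small, a slight mismatch between two agents produces attracting motions on mutually inclined orbits. These are not circling equilibria (Theorem 5.2).

The admissible coupling strength depends on the formation, the initial distribution and the tolerated probability of failure. We do not prove that the exceptional set has measure zero for fixed parameters.

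The proofs use asymptotic phase [10] and averaging [11] to obtain a system of relative rotations, whose essential components can be computed in closed form. This system is not smooth, because agents on different great circles can collide. We analyze it by a volume argument modeled on Rantzer's density criterion [12], combined with occupation measures as in [13].

Section II describes the model, and Section III derives and justifies the averaged dynamics. Section IV treats $n$ agents, Section V treats mutual pursuit, and Section VI concludes.

## II. Modeling Cyclic Interactions

### A. Agents and Feedback Law

The beacon is at the origin. Agent $i$ has position $\mathbf r_i\in\mathbb R^3$ and unit velocity $\mathbf x_i$, and pursues agent $i+1$ (modulo $n$). Define

$$
\rho_{ib}=|\mathbf r_i|,\quad \mathbf n_i=\frac{\mathbf r_i}{\rho_{ib}},\quad \rho_i=|\mathbf r_i-\mathbf r_{i+1}|,\quad \mathbf e_i=\frac{\mathbf r_i-\mathbf r_{i+1}}{\rho_i},\quad \mathbf w_i=\mathbf x_i-\mathbf x_{i+1}.
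$$

The bearings are $\bar x_{ib}=\mathbf x_i\cdot\mathbf n_i$ and $\bar x_i=\mathbf x_i\cdot\mathbf e_i$. The line of sight turns with angular velocity $\boldsymbol\omega_i=\mathbf e_i\times\mathbf w_i/\rho_i$. With $P_i$ the projection orthogonal to $\mathbf x_i$, the closed loop of [5] is

$$
\dot{\mathbf r}_i=\mathbf x_i,\qquad
\dot{\mathbf x}_i=-m(\bar x_{ib}-a_{ib})P_i\mathbf n_i-k_i(\bar x_i-a_i)P_i\mathbf e_i+\nu\,\boldsymbol\omega_i\times\mathbf x_i, \tag{1}
$$

where $a_i,a_{ib}\in[-1,1]$. In the notation of [5],

$$m=\lambda\mu_i^b,\qquad k_i=(1-\lambda)\mu_i,\qquad \nu=1-\lambda,$$

so all values $m,k_i>0$ and $\nu\in(0,1)$ occur. We also allow $\nu=0$, which is the bearing-only law of [6] with individual gains.

Dividing $m$ and all $k_i$ by a constant multiplies lengths and times by that constant. We therefore take the desired radius to be $1$. Writing $ma_{ib}=-(1+\delta_i)$, we have

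$$
\dot{\mathbf x}_i=-(1+m\bar x_{ib})P_i\mathbf n_i+\mathbf f_i,\qquad
\mathbf f_i=-\delta_iP_i\mathbf n_i-k_i(\bar x_i-a_i)P_i\mathbf e_i+\nu\,\boldsymbol\omega_i\times\mathbf x_i. \tag{2}
$$

Suppose that the agents travel around a unit circle centered at the beacon, with agent $i+1$ ahead of agent $i$ by $\theta_i\in(0,2\pi)$. Then $\bar x_i=-\cos\frac{\theta_i}2$, $P_i\mathbf e_i=\sin\frac{\theta_i}2\,\mathbf n_i$ and $\boldsymbol\omega_i\times\mathbf x_i=-\mathbf n_i$. This motion is a circling equilibrium exactly when every $\mathbf f_i$ vanishes, that is, when

$$
\delta_i=k_i\sin\tfrac{\theta_i}2\left(\cos\tfrac{\theta_i}2+a_i\right)-\nu. \tag{3}
$$

### B. Initial Conditions

Throughout, $\mathbb P$ is a fixed but arbitrary absolutely continuous probability distribution of initial states on $(\mathbb R^3\times\mathcal S^2)^n$. A solution is *collision-free* if it exists for all $t\ge0$ and no agent meets another agent or the beacon. The orbits of a smooth flow that meet a given submanifold of codimension three form a null set. Hence collisions between non-neighbors can be ignored in the proofs.

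Each theorem asserts that a probability tends to one in a certain limit of the parameters. By Fatou's lemma, it suffices to show that, along any sequence of parameters tending to that limit, almost every initial state has the required property for all sufficiently late terms.

## III. Averaged Shape Dynamics

### A. Reduction to Relative Rotations

First let $\mathbf f_i=0$, and write $\rho=\rho_{ib}$ and $q=\bar x_{ib}\in(-1,1)$. Then

$$
\dot\rho=q,\qquad \dot q=(1-q^2)(\rho^{-1}-1-mq).
$$

The function $U=\rho e^{-\rho}\sqrt{1-q^2}$ has compact positive superlevel sets and satisfies $\dot U=mq^2U$. By LaSalle's principle, $y_i=(\rho-1,q)$ tends to zero. The convergence is exponential, since the linearization has characteristic polynomial $s^2+ms+1$.

The agent stays in the plane with unit normal $\boldsymbol\ell_i=\mathbf r_i\times\mathbf x_i/|\mathbf r_i\times\mathbf x_i|$ and revolves at the rate $\sqrt{1-q^2}/\rho$. Along the solution starting at $y_i$, set

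$$
\Theta(y_i)=\int_0^\infty\Big(\frac{\sqrt{1-q^2}}{\rho}-1\Big)dt .
$$

This is smooth in $y_i$ and $m$, because the flow and its derivatives decay exponentially, locally uniformly. Integrating the linearized equations gives $\Theta=-q-m(\rho-1)+O(|y_i|^2)$.

Let $R(t)$ be the rotation by $t$ about $\boldsymbol\ell=(0,0,1)$, and define

$$
H_i=[\,\mathbf n_i,\ \boldsymbol\ell_i\times\mathbf n_i,\ \boldsymbol\ell_i\,]\;R(\Theta(y_i)-t)\in SO(3).
$$

For each $t$, the pair $(y_i,H_i)$ is a smooth coordinate system on $\{\mathbf r_i\times\mathbf x_i\ne0\}$. The matrix $H_i$ is constant when $\mathbf f_i=0$. At $y_i=0$ we have $\mathbf r_i=H_i\mathbf u(t)$ and $\mathbf x_i=H_i\dot{\mathbf u}(t)$, where $\mathbf u(t)=(\cos t,\sin t,0)$.

Now restore $\mathbf f_i$. At $y_i=0$ it turns the frame about $\mathbf n_i$ at the rate $\mathbf f_i\cdot\boldsymbol\ell_i$ and changes $\Theta$ at the rate $-\mathbf f_i\cdot\mathbf n_i$. Together these give the angular velocity $\mathbf x_i\times\mathbf f_i$. Thus, for small $y=(y_1,\dots,y_n)$, a suitable quadratic norm and some $c>0$,

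$$
\tfrac{d}{dt}\|y\|\le-c\|y\|+O\Big(\sum_i|\mathbf f_i|\Big),\qquad
\dot H_i=H_i\Omega_i^\times,\qquad
\Omega_i=H_i^T(\mathbf x_i\times\mathbf f_i)+O(|y||\mathbf f_i|). \tag{4}
$$

Here $\Omega^\times$ is the matrix of the cross product with $\Omega$. The relative rotations $Q_i=H_i^TH_{i+1}$ satisfy $Q_1\cdots Q_n=I$ and

$$
\dot Q_i=-\Omega_i^\times Q_i+Q_i\Omega_{i+1}^\times . \tag{5}
$$

By rotational invariance, $y$ and $\mathbf Q=(Q_1,\dots,Q_{n-1})$ obey a self-contained system that is $2\pi$-periodic in $t$.

### B. The Averaged Dynamics in Closed Form

Consider one link and drop its index. Write $Q\ne I$ as a rotation by $\theta\in(0,2\pi)$ about a unit axis $\mathbf N$ with $\mathbf N\cdot\boldsymbol\ell\ge0$, and put

$$
K=\cos\tfrac\theta2,\quad S=\sin\tfrac\theta2,\quad C=\mathbf N\cdot\boldsymbol\ell,\quad \sigma=\sqrt{1-C^2},\quad Y=SC,\quad J=S\sigma .
$$

When $C=0$, the angles $\theta$ and $2\pi-\theta$ are identified. The angle $\iota$ between $\boldsymbol\ell_i$ and $\boldsymbol\ell_{i+1}$ satisfies $\sin(\iota/2)=J$.

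Let $\langle\cdot\rangle$ denote the mean over one period, and define

$$
A(s)=\sqrt{\cos^2s+C^2\sin^2s},\qquad g=C-\tfrac12(1-C)^2,\qquad h=C\langle 1/A\rangle,
$$

with $h=0$ at $C=0$. Since $\langle\log A\rangle=\log\frac{1+C}2$ and $A\ge C$, Jensen's inequality gives

$$
C+\frac{C(1-C)}{1+C}=\frac{2C}{1+C}\le h\le1. \tag{6}
$$

Let $\bar\Omega(Q)$ be the mean of $\mathbf x\times\mathbf f$ when the agent is at $\mathbf u(t)$ and its neighbor is at $Q\mathbf u(t)$.

**Proposition 3.1.** *For $C>0$, the equation $\dot Q=-\bar\Omega(Q)^\times Q$ gives*

$$
\begin{aligned}
\dot\theta&=kS(Kg+ah)-\delta C-\nu(1-C+C^2),\\
\dot C&=\frac k4\,C(1-C)^2-\frac{K}{2S}\big(\delta\sigma^2+\nu C^2(1-C)\big).
\end{aligned} \tag{7}
$$

*Proof.* Write $\boldsymbol\ell=C\mathbf N+\sigma\mathbf M$ with a unit vector $\mathbf M\perp\mathbf N$. Put $\mathbf L=\mathbf N\times\mathbf M$, $\mathbf W=K\mathbf M+S\mathbf L$ and $\mathbf W^\perp=\mathbf N\times\mathbf W$. The quaternion $(K,S\mathbf N)$ of $Q$ satisfies

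$$\dot K=\tfrac S2\bar\Omega\cdot\mathbf N,\qquad \tfrac d{dt}(S\mathbf N)=-\tfrac12(K\bar\Omega+S\bar\Omega\times\mathbf N).$$

Hence

$$
\dot\theta=-\bar\Omega\cdot\mathbf N,\qquad \dot C=-\frac{\sigma}{2S}\,\bar\Omega\cdot\mathbf W. \tag{8}
$$

After a shift of time, $\mathbf u=\cos s\,\mathbf L+\sin s\,(\sigma\mathbf N-C\mathbf M)$. Rodrigues' formula gives $|\mathbf u-Q\mathbf u|=2SA$ and

$$
\mathbf e=\frac{\cos s\,\mathbf W+C\sin s\,\mathbf W^\perp}{A},\qquad \boldsymbol\omega=\frac{C}{A^2}\mathbf N,
$$

$$
\mathbf x=-(S\sin s+KC\cos s)\mathbf W+(SC\cos s-K\sin s)\mathbf W^\perp+\sigma\cos s\,\mathbf N .
$$

Consequently,

$$
\begin{aligned}
A\,\bar x&=-KC-S\sigma^2\sin s\cos s,\\
A\,(\mathbf x\times\mathbf e)\cdot\mathbf N&=-SC+K\sigma^2\sin s\cos s,\\
A\,(\mathbf x\times\mathbf e)\cdot\mathbf W&=-\sigma C\sin s\cos s .
\end{aligned}
$$

Insert these into

$$\mathbf x\times\mathbf f=\delta\boldsymbol\ell-k(\bar x-a)\,\mathbf x\times\mathbf e+\nu\big(\boldsymbol\omega-(\boldsymbol\omega\cdot\mathbf x)\mathbf x\big).$$

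Terms odd in $s$ have mean zero, and

$$
\Big\langle\frac1{A^2}\Big\rangle=\frac1C,\qquad
\Big\langle\frac{\cos^2s}{A^2}\Big\rangle=\frac1{1+C},\qquad
\Big\langle\frac{\sin^2s\cos^2s}{A^2}\Big\rangle=\frac1{2(1+C)^2}.
$$

Therefore

$$
\begin{aligned}
\bar\Omega\cdot\mathbf N&=\delta C-kS(Kg+ah)+\nu(1-C+C^2),\\
\bar\Omega\cdot\mathbf W&=\delta K\sigma-\frac{kS\sigma^3C}{2(1+C)^2}+\frac{\nu K\sigma C^2}{1+C},
\end{aligned}
$$

and (8) gives (7). ∎

The function $\bar\Omega$ is smooth where $C>0$. On $C=0$ the two reference orbits collide. However, for $Q$ away from $I$, a perturbation of size $d$ in the positions changes $\mathbf e$ by $O(\min\{1,d/|\cos s|\})$, so that

$$
\langle|\text{change in }\mathbf e|\rangle=O\big(d\log(1/d)\big). \tag{9}
$$

For $\nu=0$, it follows that $\bar\Omega$ is bounded and locally log-Lipschitz on $SO(3)\setminus\{I\}$. Osgood's criterion then gives uniqueness of solutions across $C=0$.

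### C. Close Encounters and Validity of Averaging

The last term of (1) is unbounded near collisions. The next lemma controls it.

**Lemma 3.2.** *Fix $c_0\in(0,1]$ and a bound on $m$ and the $k_i$. There are $t_1,\nu_1>0$ such that the following holds for $\nu\le\nu_1$. Consider the initial states with $\frac12\le\rho_{ib}\le2$ and $\max(\rho_i,|\mathbf w_i|)\ge c_0$ for all $i$. Their solutions satisfy $\int|\boldsymbol\omega_i|\,dt\le\pi+1$ over the part of $[0,t_1]$ on which they exist, and almost all of them exist on all of $[0,t_1]$.*

*Proof.* Take $t_1\le c_0/4$, and let $L(t)=\sum_i\int_0^t|\dot{\mathbf x}_i|$. Work for the moment on an interval where $L\le c_0/2$.

If $\rho_i(0)\ge c_0$, then $\rho_i\ge c_0/2$ and $\int|\boldsymbol\omega_i|\le1$. Otherwise $|\mathbf w_i(0)|\ge c_0$, so $|\mathbf w_i|\ge c_0/2$. The vector $\mathbf e_i$ turns directly toward $\mathbf w_i$ at the rate $|\boldsymbol\omega_i|$. The angle between them thus has derivative at most $-|\boldsymbol\omega_i|+|\dot{\mathbf w}_i|/|\mathbf w_i|$ almost everywhere, which gives $\int|\boldsymbol\omega_i|\le\pi+1$.

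Now (1) yields $L\le O(t_1)+n\nu(\pi+1)$. This is less than $c_0/2$ for small $t_1$ and $\nu_1$, so the bounds hold throughout.

A solution can end only if $\min_i\rho_i\to0$. In the second case above, the component of $\mathbf r_i-\mathbf r_{i+1}$ along $\mathbf w_i(0)$ grows at rate at least $c_0/2$. Hence $\int dt/\rho_i=O(\log(1/d))$ until $\min_i\rho_i$ first equals $d$. The divergence of (1) is $O(1+\nu\sum_i1/\rho_i)$. Until that time, the Jacobian of the flow is therefore at least a constant times $d^{O(\nu)}$.

At the last multiple of $d$ before that time, the state lies in a bounded part of $\{\min_i\rho_i\le3d\}$, which has volume $O(d^3)$. There are $O(1/d)$ such multiples. The colliding initial states with $\min_i\rho_i(0)>d$ thus have volume $O(d^{2-O(\nu)})$. For small $\nu_1$, letting $d\to0$ finishes the proof. ∎

Consider now a sequence of parameters with fixed $a_i$ and

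$$
k\to0,\qquad m\to m_0>0,\qquad (k_i,\delta_i,\nu)/k\to(\hat k_i,\hat\delta_i,\hat\nu).
$$

The *averaged system*, in the time $kt$, is (5) with each $\Omega_i$ replaced by $\bar\Omega(Q_i)$ evaluated at $(\hat k_i,\hat\delta_i,\hat\nu,a_i)$. Its domain $\mathcal U$ is defined by $Q_i\ne I$ for $i=1,\dots,n$. If $\hat\nu>0$, we also require $C>0$ for every link.

Let $\mathbf Q^0$ be the initial value of $\mathbf Q$, computed with $m=m_0$. It is a submersion on the set where all $\mathbf r_i\times\mathbf x_i\neq0$, so null sets of $\mathbf Q^0$ correspond to null sets of initial states.

**Proposition 3.3.** *The following holds for almost every initial state. If the averaged solution $\bar{\mathbf Q}$ starting at $\mathbf Q^0$ stays in $\mathcal U$ on $[0,T]$, with $T>0$, then for all late terms of the sequence the solution of (1) exists on $[0,T/k]$, and*

$$(y,\mathbf Q)(T/k)\to(0,\bar{\mathbf Q}(T)).$$

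*Proof.* For almost every initial state, all $\mathbf r_i\times\mathbf x_i$ are nonzero and the uncoupled trajectories never collide. The coupled solution then converges to the uncoupled one on bounded time intervals. We can therefore choose $t_0\to\infty$ so slowly that $kt_0\to0$, $y(t_0)\to0$ and $\mathbf Q(t_0)\to\mathbf Q^0$.

Also discard the initial states whose solution lies in an exceptional set of Lemma 3.2 at some rational time, for some rational $c_0$ and some term of the sequence. These form a null set, because flow maps are local diffeomorphisms.

Let $\mathcal K\subset\mathcal U$ be a compact neighborhood of $\bar{\mathbf Q}([0,T])$. Follow the solution from $t_0$ for as long as $\mathbf Q\in\mathcal K$ and $|y|$ is below a small constant. At $y=0$, each link satisfies $\rho_i^2+|\mathbf w_i|^2=4S^2(1+C^2)$. Lemma 3.2 therefore applies with a fixed $c_0$. It shows that the solution cannot end in this region, and that $\int|\mathbf f_i|=O(k)$ over each period. By (4), $y\to0$ uniformly and $\mathbf Q$ changes by $O(k)$ per period.

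By (9), this change equals $2\pi k$ times the averaged field, plus $o(k)$, uniformly on $\mathcal K$. Indeed, if $\hat\nu=0$, the last term of (1) contributes $O(\nu)=o(k)$. If $\hat\nu>0$, that term is smooth in the region considered.

The Arzelà–Ascoli theorem and uniqueness for the averaged system now give $\mathbf Q(t)-\bar{\mathbf Q}(kt)\to0$ uniformly. In particular, the solution does not leave the region before $T/k$. ∎

### D. Volume Growth

We will use two instances of the averaged system.

**(S1) Chain.** Here $\hat k_i=1$, $a_i=-1$ and $\hat\delta_i=-b_i$ for $i<n$, while $\hat k_n=\hat\delta_n=\hat\nu=0$. In the time $\tau=kt/2$, each link $i<n$ obeys an equation

$$
Q'=V(Q)+Q\,\mathbf p^\times,\qquad V(Q)=-2\bar\Omega(Q)^\times Q. \tag{10}
$$

The input $\mathbf p$ is twice the averaged angular velocity of agent $i+1$. It depends only on $Q_{i+1}$, and it vanishes for $i=n-1$.

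**(S2) Pair.** Here $n=2$, $\hat k_1=\hat k_2=1$ and $a_1=a_2$. In the time $\tau=kt$, write the averaged system for $Q=Q_1$ as $Q'=V(Q)$, and set $\mathbf p=0$. The rotation $Q_2=Q^{-1}$ has coordinates $(2\pi-\theta,C)$. When the two contributions from (7) are added, the terms in $a_i$ and $\nu$ cancel.

In both cases $V$ acts on $(\theta,C)$ by

$$
\theta'=2\big[S(Kg+\alpha h)+bC\big],\qquad C'=\tfrac12C(1-C)^2+b\,\frac KS\,\sigma^2 . \tag{11}
$$

In (S1), $(\alpha,b)=(-1,b_i)$. In (S2), $(\alpha,b)=(0,\frac12(\hat\delta_2-\hat\delta_1))$. Along $V$, it follows that

$$
\begin{aligned}
K'&=-S^2(Kg+\alpha h)-bY,\\
Y'&=Y\big[K(Kg+\alpha h)+\tfrac12(1-C)^2\big]+bK,\\
J'&=FJ,\qquad F=K(Kg+\alpha h)-\frac{C^2(1-C)}{2(1+C)} .
\end{aligned} \tag{12}
$$

Haar measure is proportional to $S^2\,d\theta\,dC\,d\chi$, where $\chi$ is the azimuth of $\mathbf N$. The field $V$ is invariant under conjugation by $R(\cdot)$, so $\chi'$ does not depend on $\chi$. The divergence of $V$ is therefore

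$$
D=S^{-2}\partial_\theta(S^2\theta')+\partial_CC'=3K(Kg+\alpha h)-S^2g+\tfrac12(1-C)(1-3C). \tag{13}
$$

The terms singular at $S=0$ have cancelled. Both $D$ and $F$ are bounded, and continuous on $SO(3)\setminus\{I\}$.

A *limit measure* of a solution is a weak limit of its time distributions on intervals $[0,\tau_j]$ with $\tau_j\to\infty$. We write $V\phi$ for the derivative of $\phi$ along $V$.

**Lemma 3.4.** *Consider (S1), or (S2) with $\hat\nu=0$.*

*(a) Almost every solution of the averaged system stays in $\mathcal U$ forever.*

*(b) Let $b\ne0$, and fix a continuous input $\mathbf p(\tau)\to0$. Almost every solution of $Q'=V(Q)+Q\mathbf p^\times$ that never reaches $I$ has a limit measure $\xi$ with*

$$
\xi\{Y=0,\ K\ne0\}=0,\qquad \int_{\{J>0\}}F\,d\xi=0,\qquad \int D\,d\xi\le0 . \tag{14}
$$

*Moreover, $\int V\phi\,d\xi=0$ for every smooth function $\phi$ of $(K^2,KY,J^2)$.*

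*Proof.* Since $V$ is continuous across $C=0$, its distributional divergence off $I$ is $D$. The field $Q\mathbf p^\times$ is divergence-free in $Q$. Liouville's formula holds for these flows. To see this, mollify in charts: the fields and their divergences converge locally uniformly, and the flows converge by uniqueness, so the change of variables formula passes to the limit.

(a) The averaged field and its divergence are bounded on $\mathcal U$, whose complement is a finite union of compact submanifolds of codimension three. A solution that leaves $\mathcal U$ before time $T$ is within $O(d)$ of the complement at an earlier multiple of $d$. As in Lemma 3.2, the corresponding initial values have volume $O(d^2)$ for every $d>0$.

(b) The flow is injective, so the integral of $\exp\int_0^\tau D$ over the initial values considered is at most the volume of $SO(3)$. By Fatou's lemma, for almost every solution $\int_0^{\tau_j}D$ is bounded above along some sequence $\tau_j\to\infty$. Let $\xi$ be a limit measure along a subsequence.

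The functions $K^2$, $KY$ and $J^2$ are quadratic in the quaternion, hence smooth on $SO(3)$. By (12), their derivatives along $V$ extend continuously to $I$. The time average of $\frac{d}{d\tau}\phi$ tends to zero, and $\mathbf p\to0$. Hence $\int V\phi\,d\xi=0$.

Taking $\phi=d\,K^2\arctan(KY/d)$ and letting $d\to0$ gives $\int_{\{Y=0\}}bK^4\,d\xi=0$, which is the first claim in (14). In particular $\xi\{I\}=0$. Thus $D$ is continuous $\xi$-almost everywhere, and the third claim follows. Taking $\phi=\log(J^2+d)$ and letting $d\to0$ gives the second. ∎

## IV. Convergence to Circling Equilibria

Prescribe angular gaps

$$
\theta_1,\dots,\theta_{n-1}\in(0,\pi),\qquad \theta_n=2\pi-\sum_{i<n}\theta_i>0 .
$$

Any $n\ge3$ distinct points on a circle have this form if they are numbered in cyclic order with the largest gap last. Fix $m\ge1$, put $b_i=\sin\frac{\theta_i}2\,(1-\cos\frac{\theta_i}2)$, and choose

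$$
a_i=-1,\qquad k_1=\dots=k_{n-1}=k,\qquad a_{ib}=-\frac{1-k_ib_i-\nu}{m}. \tag{15}
$$

Thus every agent uses the classical pursuit offset toward its neighbor, and the spacing is encoded in the beacon offsets. By (3), the prescribed formation is a circling equilibrium.

**Theorem 4.1.** *For every $\eta>0$ there is $\varepsilon>0$ such that the following holds for system (1) with parameters (15), whenever*

$$
0<k\le\varepsilon,\qquad 0<k_n\le\varepsilon k,\qquad 0\le\nu\le\varepsilon k .
$$

*The prescribed equilibrium is exponentially stable modulo rotations about the beacon. With $\mathbb P$-probability at least $1-\eta$, the solution is collision-free and converges exponentially to uniform motion on a fixed unit circle centered at the beacon, with gaps $\theta_1,\dots,\theta_n$.*

In the notation of [5], one admissible choice is $\lambda=1-\varepsilon^2$, $\mu_i^b=m/\lambda$, $\mu_n=1$, and $\mu_i=1/\varepsilon$ for $i<n$.

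*Proof.* As $\varepsilon\to0$, the averaged system is (S1). Consider a link $i<n$, so that $\alpha=-1$ and $b=b_i\in(0,1)$.

*Step 1: A region of attraction for $V$.* Let $\mathcal G=\{0<\theta<\pi,\ C>0\}$. In $\mathcal G$, (11) gives $C'\ge\frac12C(1-C)^2$. For $C\ge C(0)$ we have $\theta'>0$ near $\theta=0$. At $\theta=\pi$ we have $\theta'=2(bC-h)<0$, by (6). A solution starting in $\mathcal G$ therefore stays in a compact subset of $\mathcal G$, and $C\to1$.

It follows that $\theta'=2[b-S(1-K)]+o(1)$. Since $S(1-K)$ has positive derivative on $(0,\pi)$, we obtain $\theta\to\theta_i$, that is, $Q\to R(\theta_i)$. Near this point,

$$
\theta'=2[b-S(1-K)]+O(\sigma^2),\qquad (\sigma^2)'=-2b\,\frac KS\,\sigma^2+O(\sigma^4).
$$

Hence $(\theta-\theta_i)^2+\sigma^2$ decays exponentially, and the linearization of $V$ is Hurwitz.

Now allow an input $\mathbf p\to0$. A solution of (10) with an $\omega$-limit point in $\mathcal G$ comes arbitrarily close to $R(\theta_i)$ at arbitrarily late times, by continuous dependence. It then converges to $R(\theta_i)$, by exponential stability.

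*Step 2: Almost every solution of one link converges.* Fix $\mathbf p\to0$. Suppose that a solution has a measure $\xi$ as in Lemma 3.4(b), but does not converge to $R(\theta_i)$. Step 1 gives $\xi(\mathcal G)=0$.

Take $\phi=d\arctan(KY/d)$ and let $d\to0$. By (12) and (14),

$$\int_{\{K=0\}}C(h-bC)\,d\xi=0.$$

The integrand is positive when $C>0$. Thus $\xi$ is carried by the two sets

$$
\mathcal O=\{K=0,\ C=0\},\qquad \mathcal B=\{\pi<\theta<2\pi,\ C>0\}.
$$

On $\mathcal O$ we have $D=1$ and $F=0$. On $\mathcal B\cap\{J=0\}$ we have $F=K^2-K>0$. Hence (14) gives

$$
\int_{\mathcal B}F\,d\xi\ge0 . \tag{16}
$$

On $\mathcal B$, where $K<0$,

$$
\frac{VK}{K}=-S^2g-\frac{S(Sh-bC)}{|K|}.
$$

This is bounded above, because $Sh-bC\ge(S-1)C\ge-K^2$. Taking $\phi=\log(K^2+d)$ and applying monotone convergence to the positive and negative parts gives

$$
\int_{\mathcal B}\frac{VK}{K}\,d\xi=0 . \tag{17}
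$$

Finally, (12) and (13) give the following identity on $\mathcal B$:

$$
D-2F-\frac{VK}K=\tfrac12S^2(1-C)^2+K^2C+\frac{h-bSC}{|K|}-\frac{C(1-C)}{1+C}. \tag{18}
$$

Since $(h-bSC)/|K|\ge h-bC$, inequality (6) shows that the right side is at least $(1-b)C$. Combining (16)–(18),

$$
\int D\,d\xi\ \ge\ \xi(\mathcal O)+(1-b)\int_{\mathcal B}C\,d\xi\ >\ 0 .
$$

This contradicts (14). Hence almost every solution of (10) that avoids $I$ converges to $R(\theta_i)$.

*Step 3: The whole chain.* Link $n-1$ has no input. If link $i+1$ converges to its target, then the input of link $i$ tends to zero, because $\mathbf f_{i+1}$ vanishes at the target. This input does not depend on $Q_i(0)$. Downward induction, Fubini's theorem and Lemma 3.4(a) now show that almost every averaged solution stays in $\mathcal U$ and converges to

$$\mathbf Q^*=(R(\theta_1),\dots,R(\theta_{n-1})).$$

The linearization at $\mathbf Q^*$ is block triangular, and hence Hurwitz by Step 1.

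*Step 4: A basin independent of $\varepsilon$.* Let $z$ be local coordinates centered at $\mathbf Q^*$. Near $(y,z)=0$ the exact system is smooth. Each $\mathbf f_i$ is a linear combination, with coefficients $k_i$ and $\nu$, of two fixed functions that vanish at the formation. Thus

$$
\dot z=k\big[B(t)z+O(|y|+|z|^2+\varepsilon|z|)\big],\qquad \tfrac d{dt}\|y\|\le-c\|y\|+O(k|z|),
$$

where $B$ is periodic and its mean $\bar B$ is Hurwitz.

Put $\tilde z=z-k\big(\int_0^t(B-\bar B)\big)z$. Then $\tilde z$ obeys the same estimate with $\bar B$ in place of $B(t)$. Let $\bar B^TP+P\bar B=-2I$. For small $\varepsilon$, on a ball whose radius does not depend on $\varepsilon$,

$$
\frac d{dt}\big(\tilde z^TP\tilde z+\|y\|^2\big)\le-k|\tilde z|^2-c\|y\|^2 .
$$

Here the cross terms $O(k|y||z|)$ are absorbed by Young's inequality. The equilibrium is therefore exponentially stable, and it attracts a fixed ball.

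By Step 3 and Proposition 3.3, almost every solution enters that ball for all late terms of the parameter sequence. The $\mathbf f_i$ then decay exponentially, so each $H_i$ converges exponentially by (4). The limiting circle is thus fixed in space. ∎

**Remark 4.2.** The weak link cannot simply be given the same gain as the others. Take $k_n=k$, $\nu=0$ and $\theta_i=\theta=2\pi/n$. The displacements $z_j$ normal to the plane then satisfy the linearized equations

$$
\ddot z_j+z_j=\kappa\,(z_{j+1}-z_j\cos\theta-\dot z_j\sin\theta),\qquad \kappa=\tfrac k2\tan\tfrac\theta4 .
$$

The Fourier mode with phase step $2\theta$ has growth rate $\frac\kappa2(\sin2\theta-\sin\theta)+O(k^2)$. This is positive for $n\ge7$ and small $k$, and it remains so for small $\nu/k$.

## V. Convergence in Mutual Pursuit

### A. Identical Agents

For two agents no weak link is needed. We adopt assumptions (A1)–(A3) of [5]: all gains equal $\mu$, $a_{1b}=a_{2b}=a_0$, and $a_1=a_2=a$. We choose the unit of length so that the antipodal equilibrium of [5, Proposition 4.2(a)] has radius one. This means

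$$
\mu=\frac{\lambda}{-(1-\lambda)a-\lambda a_0},\qquad k=(1-\lambda)\mu,\qquad \delta_1=\delta_2=\delta=ka-\nu .
$$

**Theorem 5.1.** *Let $a\in[-1,1]$, $a_0\in[-1,0)$ and $\eta>0$. For all $\lambda<1$ sufficiently close to $1$, the following holds with $\mathbb P$-probability at least $1-\eta$. The solution is collision-free, it converges modulo rotations to the antipodal circling equilibrium, and the angle between the orbital planes satisfies*

$$
\limsup_{t\to\infty}\big|\sqrt{kt}\;\iota(t)-4\big|\le\eta .
$$

*Proof.* As $\lambda\to1$, we have $m\to1/|a_0|$ and $\nu/k\to|a_0|$. The averaged system is (S2) with $b=0$:

$$
C'=\tfrac12C(1-C)^2,\qquad \theta'=g(C)\sin\theta . \tag{19}
$$

Every solution with $C>0$ stays in $\mathcal U$ and tends to $C=1$, $\theta=\pi$. By Proposition 3.3, it remains to find a basin independent of $\lambda$ and to compute the rate.

Near $R(\pi)$ use the coordinates $(K,\zeta)$, where $\zeta$ is the component of $S\mathbf N$ orthogonal to $\boldsymbol\ell$. Put $E=|\zeta|^2=\sin^2(\iota/2)$ and $r=|y|+|K|+E$. Reflection in the plane of the equilibrium sends $\zeta$ to $-\zeta$ and fixes $y$ and $K$. Hence $\dot y$, $\dot K$ and $\dot E$ are even in $\zeta$, and $\dot E$ vanishes at $\zeta=0$.

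The tilt is exactly neutral at linear order. Indeed, let $Z$ be the sum of the two displacements normal to the plane. In the linearization of (2) the neighbor terms cancel, leaving $\ddot Z+(1+\delta)Z=0$. To first order,

$$(Z,\dot Z)=(\boldsymbol\ell_1\cdot\mathbf r_2,\ \boldsymbol\ell_1\cdot\mathbf x_2).$$

We may therefore regard $Z$ and $\dot Z$ as linear functions of $\zeta$, periodic in $t$, with $Z^2+\dot Z^2=4E$. Then $E+\delta Z^2/4$ is conserved by the linearization. Taylor expansion gives, uniformly in $\lambda$,

$$
\begin{aligned}
\tfrac d{dt}\big(E+\tfrac\delta4Z^2\big)&=k\,\psi_4(t,\zeta)+kE\,O\big(|y|+|K|+(k+r)E\big),\\
\dot K&=k\big[\psi_1(t)K+\psi_2(t,\zeta)\big]+k\,O\big(|y|+r(|K|+E)\big).
\end{aligned}
$$

The functions $\psi_j$ are periodic in $t$, and $\psi_2,\psi_4$ are homogeneous in $\zeta$ of degrees two and four. By (19), their means are $\langle\psi_1\rangle=-1$, $\langle\psi_2\rangle=0$ and $\langle\psi_4\rangle=-E^2/4$.

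Subtract $k$ times the time primitives of the oscillating parts, as in Step 4 above. This produces variables $\tilde E=E(1+O(k))$ and $\tilde K=K+O(k(|K|+E))$ with

$$
\begin{aligned}
\dot{\tilde E}&=-\tfrac k4E^2+kE\,O\big(|y|+|K|+(k+r)E\big),\\
\dot{\tilde K}&=-k\tilde K+k\,O\big(|y|+(k+r)(|K|+E)\big),\\
\tfrac d{dt}\|y\|&\le-c\|y\|+k\,O(|K|+E).
\end{aligned} \tag{20}
$$

Choose a constant $M$ large enough to absorb the term $O(kE|K|)$. For small $k$ and $r$, there is then $c'>0$ such that

$$\tfrac d{dt}\big(\tilde E+M\tilde K^2+\|y\|^2\big)\le-c'k(E^2+K^2+|y|^2).$$

This gives a basin independent of $\lambda$.

Coplanar states form an invariant null set, so we may assume $E>0$. Along a convergent solution, (20) gives $\dot{\tilde E}/\tilde E\to0$. For large $t$, the ratios $X_1=\|y\|/\tilde E$ and $X_2=|\tilde K|/\tilde E$ therefore satisfy

$$
\dot X_1\le-\tfrac c2X_1+O(k)(X_2+1),\qquad \dot X_2\le-\tfrac k2X_2+O(k)(X_1+k).
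$$

For small $k$, comparison with the corresponding stable linear system shows that $X_1$ and $X_2$ are eventually $O(k)$. Hence $\dot{\tilde E}=-\frac k4\tilde E^2(1+O(k))$ for large $t$, and so $ktE=4+O(k)$ eventually. Since $\iota\sim2\sqrt E$, the rate follows. ∎

### B. Mutually Inclined Orbits

The neutrality of the tilt makes the pair sensitive to assumption (A2). A small difference between the beacon offsets can be used to prescribe an inclination.

**Theorem 5.2.** *Let $n=2$, $m>1$, $a_1=a_2\in[-1,1]$ and $\iota_*\in(0,\pi/4]$. There is $b>0$ with the following property. Choose*

$$
k_1=k_2=k,\qquad a_{1b}=-\frac{1-kb}m,\qquad a_{2b}=-\frac{1+kb}m .
$$

*For every $\eta>0$ there is $\varepsilon>0$ such that, if $0<k\le\varepsilon$ and $0\le\nu\le\varepsilon k$, then with $\mathbb P$-probability at least $1-\eta$ the solution is collision-free,*

$$
\limsup_{t\to\infty}\big(|\iota-\iota_*|+|\rho_{1b}-1|+|\rho_{2b}-1|\big)\le\eta,
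$$

*and the distance between the agents does not converge.*

*Proof.* The averaged system is (S2) with $\hat\nu=0$. Put

$$
v=-\frac{bK}S,\qquad \beta(C)=\frac{C(1-C)}{2(1+C)},\qquad \gamma(C)=\frac gC,\qquad \Delta=\beta(\gamma-\beta).
$$

Then (11)–(13) become

$$
v'=C(b^2+v^2-\gamma v),\qquad C'=\sigma^2(\beta-v),\qquad D=4F+\frac{1-3C}{1+C}. \tag{21}
$$

*Choice of $b$.* An equilibrium with $0<C<1$ satisfies $v=\beta$ and $b^2=\Delta$, and it has $J^2=(1-\beta/\gamma)(1-C^2)$. This expression vanishes at $C=1$ and exceeds $0.15>\sin^2(\pi/8)$ at $C=0.92$. Choose $C_*\in(0.92,1)$ where it equals $\sin^2(\iota_*/2)$, and let $b^2=\Delta(C_*)$. Then

$$b^2\le\beta(0.92)<\tfrac1{48}=\Delta(\tfrac13).$$

Since $\gamma(\frac13)=\frac13$, we can fix $C_0\in(\frac14,\frac13)$ with $\gamma(C_0)>\frac14$ and $\Delta(C_0)>b^2$. On $[C_0,1)$, the functions $\beta$ and $\gamma-\beta=1-\frac1{2C}+\frac1{1+C}$ are positive and strictly concave. Hence $\Delta$ is strictly log-concave there. It follows that $C_*$ is the only root of $\Delta=b^2$ in this interval, and that $d\Delta/dC<0$ at $C_*$.

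*Entry into a trapping region.* The function $\gamma$ is increasing. For $C\ge C_0$ and $\beta(C_0)\le v\le\frac18$, we therefore have $v'\le C(b^2-\Delta(C_0))<0$. Consequently,

$$
\mathcal R=\{C>C_0,\ v<\beta(C_0)\}
$$

is forward invariant, and $C$ can rise through $C_0$ only by entering $\mathcal R$.

Consider a solution that stays in $\mathcal U$ and never enters $\mathcal R$. There are two cases.

- If $C>C_0$ at all times, then $v>\frac18$ at all times. Since $\beta\le\frac1{10}$ there, $C'\le-\sigma^2/40$. This forces $C\equiv1$, which is a null set.
- Otherwise $C\le C_0$ eventually. A limit measure satisfying (14) would then have $\int D\,d\xi=\int\frac{1-3C}{1+C}\,d\xi>0$ by (21), which is impossible.

By Lemma 3.4, almost every solution thus enters $\mathcal R$ with $C<1$.

*Convergence.* In $\mathcal R$, the variable $v$ is bounded along each solution and eventually positive. For $v>0$, dividing the equations for $v$ and $C$ by $C$ gives a planar system with nonpositive off-diagonal derivatives. For such a competitive system on a convex domain, both coordinates of every solution are eventually monotone [14, Ch. 3]. The solution therefore converges to an equilibrium.

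An equilibrium with $C=1$ has $v>0$, so $C'<0$ at nearby points with $C<1$. The limit must therefore be $(\beta(C_*),C_*)$. The linearization there has trace $C(2\beta-\gamma)+\sigma^2\,d\beta/dC<0$ and determinant $-C\sigma^2\,d\Delta/dC>0$, so it is Hurwitz.

*The exact system.* By Proposition 3.3, the exact solution comes arbitrarily close to this state, with $y$ small. The system is smooth there. Let $U$ be a local quadratic Lyapunov function in $(v,C)$. Removing the oscillating part of $\dot U$ gives a function $\tilde U=U+O(k)$ with

$$
\dot{\tilde U}\le-c'k\tilde U+k\,O(\varepsilon+|y|),\qquad \tfrac d{dt}\|y\|\le-c\|y\|+O(k).
$$

Hence the solution stays nearby, and $\limsup(U+|y|)=O(\varepsilon)$. Finally, the distance between the agents is $2SA+O(|y|)$. In every revolution it comes close to both $2S_*C_*$ and $2S_*$, where $S_*$ is the equilibrium value of $S$. It therefore does not converge. ∎

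## VI. Conclusion

When attention to the beacon dominates, beacon-referenced pursuit reduces to a tractable system of relative rotations. With one weak link, the law of [5] brings any number of agents to a common plane and a prescribed spacing, outside a set of initial states of arbitrarily small probability. For two agents, the same reduction gives the rate of alignment and reveals attracting motions on inclined orbits.

It remains open whether the exceptional set can have measure zero for fixed parameters. Other open problems are to bound the admissible coupling explicitly in terms of $n$, and to describe the global behavior when attention is divided evenly between the neighbor and the beacon.

## References

[1] J. A. Marshall, M. E. Broucke, and B. A. Francis, "Formations of vehicles in cyclic pursuit," *IEEE Trans. Automat. Control*, vol. 49, 2004.

[2] M. Pavone and E. Frazzoli, "Decentralized policies for geometric pattern formation and path coverage," *J. Dyn. Syst. Meas. Control*, vol. 129, 2007.

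[3] K. S. Galloway, E. W. Justh, and P. S. Krishnaprasad, "Cyclic pursuit in three dimensions," *Proc. IEEE Conf. Decision and Control*, 2010.

[4] K. S. Galloway and B. Dey, "Collective motion under beacon-referenced cyclic pursuit," *Automatica*, vol. 91, 2018. arXiv:1702.05116.

[5] K. S. Galloway and B. Dey, "Beacon-referenced mutual pursuit in three dimensions," arXiv:1709.10237, 2017.

[6] K. S. Galloway and B. Dey, "Beacon-referenced pursuit for collective motions in three dimensions," arXiv:1911.02895, 2019.

[7] E. W. Justh and P. S. Krishnaprasad, "Natural frames and interacting particles in three dimensions," *Proc. IEEE Conf. Decision and Control*, 2005. arXiv:math/0503390.

[8] L. Scardovi, N. E. Leonard, and R. Sepulchre, "Stabilization of three-dimensional collective motion," *Commun. Inf. Syst.*, vol. 8, 2008.

[9] R. Li, Y. Shi, and Y. Song, "Localization and circumnavigation of multiple agents along an unknown target based on bearing-only measurement: A three dimensional solution," *Automatica*, 2018.

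[10] J. Guckenheimer, "Isochrons and phaseless sets," *J. Math. Biol.*, vol. 1, 1975.

[11] J. A. Sanders, F. Verhulst, and J. Murdock, *Averaging Methods in Nonlinear Dynamical Systems*, 2nd ed. Springer, 2007.

[12] A. Rantzer, "A dual to Lyapunov's stability theorem," *Systems Control Lett.*, vol. 42, 2001.

[13] M. Benaïm and S. J. Schreiber, "Ergodic properties of weak asymptotic pseudotrajectories for semiflows," *J. Dynam. Differential Equations*, vol. 12, 2000.

[14] H. L. Smith, *Monotone Dynamical Systems*. American Mathematical Society, 1995.
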